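\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\MM}{\mathfrak M_N}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Minimax rates for neural RKBS]{Minimax rates for neural reproducing kernel Banach spaces and representer theorems without the sample size}
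\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A norm on the weights of a deep network defines a function space, and the size of its balls determines how fast one can learn. For the usual norms, the known guarantees that hold at every width and in every dimension stop at the Monte Carlo rate $N^{-1/2}$. We show that the discrete neural reproducing kernel Banach spaces of Bartolucci, De Vito, Rosasco and Vigogna are learned strictly faster. For every Lipschitz activation, their balls have metric entropy $O(1/\eps)$ and minimax risk $O(N^{-2/3})$, uniformly in width, depth and input dimension, and these orders are exact. For the ReLU, the same holds with absolute constants when only the product of the layer norms is bounded. This follows from a general theorem: networks of arbitrary architecture with bounded $\ell^p$ path norm, $p<1$, are learned at the rate of linear regression over an $\ell^p$ ball. We also prove that every minimizer of the regularized risk is a finite network, with a width bound that does not involve the number of samples.
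\end{abstract}

\maketitle

\section{Introduction}

When the width of a network is unrestricted, its inductive bias comes from the norm placed on its weights. Two questions then arise for any such norm. One is how large the networks that it selects are. The other is how many samples are needed to learn a function of bounded norm.

For shallow networks, the total variation norm leads to reproducing kernel Banach spaces (RKBS) \cite{Bach,BDRV1}. Deep analogues were proposed in \cite{EW,PN,SPLN,HSB,NN,OP}. Our starting point is the construction of Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV}, in which each layer is a measure with values in a Hilbert space. Its main instance is the \emph{discrete neural RKBS}. There the cost of a layer is the sum, over its neurons, of the Euclidean norms of their outgoing weights, which is the group lasso penalty used in practice \cite{SCHU}. The representer theorem of \cite{BDRV} provides, for $N$ samples and $L$ hidden layers, one minimizer of width at most $N^L$. For other norms, widths $N^2$ and $N$ are known \cite{SPLN,HSB}. The statistical properties of neural RKBS are left as an open problem in \cite{BDRV}.

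General results on norm-bounded networks give metric entropy of order $\eps^{-2}$ and mean squared error of order $N^{-1/2}$, up to logarithms and factors depending on the depth \cite{NTS,BFT,BK,NN}. The same rate is obtained in analyses specific to $\ell^1$ and group lasso penalties \cite{TXL,Led}. Golowich, Rakhlin and Shamir \cite{GRS} remove the dependence on depth for homogeneous activations at the price of a slower rate, of order $N^{-1/4}$ for Frobenius norms. Sellke \cite{Sel} avoids this loss when the layers stay away from rank one. For the spaces of \cite{EW,NN}, the exponent $1/2$ is optimal as the dimension grows, because they contain the shallow variation space \cite{SX}.

We show that the discrete neural RKBS behaves differently, and we determine its rate.
\begin{enumerate}
\item For every Lipschitz activation, its balls have entropy $O(1/\eps)$ and minimax risk $O(N^{-2/3})$. There are no logarithmic factors, the constants do not depend on width, depth or dimension, and matching lower bounds hold in high dimension (Theorems \ref{thm:entropy} and \ref{thm:rate}).
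\item Consider networks without biases, of all depths, whose layer norms have product at most $B$. For the ReLU, the minimax risk in high dimension is $(B/N)^{2/3}$ up to absolute constants. For any $1$-Lipschitz activation vanishing at zero, it is at most $N^{-2/3+o(1)}$, and the Rademacher complexity is at most $CB/\sqrt N$ (Theorems \ref{thm:relu}, \ref{thm:any} and \ref{thm:rate2}).
\item ReLU networks of arbitrary architecture with bounded $\ell^p$ path norm, $p<1$, are learned at the rate $(\log d/N)^{1-p/2}$ in dimension $d$. This is the rate of \emph{linear} regression over an $\ell^p$ ball \cite{DJ,RWY}. It yields the optimal dimension-free exponent for a whole range of group norms. For the plain $\ell^1$ penalty the rate is $N^{-3/4}$ (Theorem \ref{thm:rate2} and Proposition \ref{prop:lower}).
\item Every minimizer of the regularized risk, empirical or not, is a finite network. For the ReLU, minimizers of bounded norm have width $O(1/\lambda)$, where $\lambda$ is the regularization parameter (Theorem \ref{thm:representer}).
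\end{enumerate}

The closest earlier result we know is due to Zhang and Wang \cite{ZW}. They obtain $\ell^p$ sparsity from weight decay on parallel subnetworks of bounded size, and bound the entropy by $\eps^{-p/(1-p)}$ up to a logarithm. At $p=2/3$ this is still $\eps^{-2}$. Several of our tools are classical. Separating large from small coefficients is the usual treatment of $\ell^p$ balls. Lemma \ref{lem:skeleton} adapts Brent's balancing of formulas \cite{Bre}. The search for an almost one-dimensional layer in Theorem \ref{thm:any} comes from \cite{GRS}. Finite support of minimizers is a familiar effect of sparsity penalties in linear models \cite{GHS,CXY}.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:width} proves the closure theorem on which the entropy bounds of Section \ref{sec:entropy} rest. The representer theorem is in Section \ref{sec:representer} and the learning rates are in Section \ref{sec:rates}. Appendix \ref{sec:app} states the standard results that we use, and Table \ref{tab} lists the notation.

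\begin{table}[h]
\caption{Notation}\label{tab}
\centering\small
\begin{tabular}{llll}
\textsf{symbol}&\textsf{definition}&\textsf{symbol}&\textsf{definition}\\
\hline
$\Bd$&Euclidean unit ball of $\R^d$&$\cE$&uniform metric entropy\\
$\cF_R$&ball of the discrete neural RKBS&$\MM$&minimax risk\\
$\cP_{q,r}(B)$&bounded product of group norms&$\omega$&Gaussian width\\
$\cV_p(B)$&bounded $\ell^p$ path norm&$C,c$&absolute constants\\
$\cG_p(T)$&sparse expressions over $T$&$C_p$&constant depending on $p$\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

Inputs lie in $\Bd$ and outputs are scalar. The activation $\sigma:\R\to\R$ is $1$-Lipschitz with $\sigma(0)=0$. Any other Lipschitz constant can be moved into the weights.

\subsection*{Discrete neural RKBS}

\begin{dfn}[{\cite[Section 6]{BDRV}}]
Fix $L\ge1$. Let $\mu=(\mu_0,\dots,\mu_L)$, where $\mu_\ell=\sum_{k\ge0}w^{(\ell+1)}_k\delta_k$ has values in $\ell^2$ for $\ell<L$ and in $\R$ for $\ell=L$, and $\mu_0$ is supported on $\{0,\dots,d\}$. Put $\|\mu_\ell\|=\sum_k\|w_k^{(\ell+1)}\|_2$ and $\|\mu\|=\sum_\ell\|\mu_\ell\|$. If $\|\mu\|<\infty$, set $f_\mu(x)=x^{(L+1)}$, where
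\[
x^{(1)}=w_0^{(1)}+\sum_{k=1}^dw_k^{(1)}x_k,\qquad
x^{(\ell+1)}=w_0^{(\ell+1)}+\sum_{k\ge1}w_k^{(\ell+1)}\sigma(x_k^{(\ell)}).
\]
These functions form the discrete neural RKBS. We write $\Phi(f)=\inf\{\|\mu\|:f_\mu=f\}$ and $\cF_R=\{f:\Phi(f)\le R\}$.
\end{dfn}

The representer theorem of \cite{BDRV} also multiplies the $k$-th neuron by a factor $\beta_k\to0$. We do not need these factors. If $|\beta_k|\le1$ they only shrink $\cF_R$, so our upper bounds on entropy and minimax risk cover them.

\subsection*{Group norms and path norms}

A bound on the sum of the layer norms forces most layers of a very deep network to contract. We therefore also consider classes that do not penalize depth. For $1\le q,r<\infty$, let $\|W\|_{q,r}$ be the $\ell^r$ norm of the sequence of $\ell^q$ norms of the columns of $W$. The cost $\|\mu_\ell\|$ corresponds to $(q,r)=(2,1)$.

\begin{dfn}
The class $\cP_{q,r}(B)$ consists of the functions $W_{L+1}\sigma(W_L\cdots\sigma(W_1x))$, of any finite depth and widths, with $\prod_\ell\|W_\ell\|_{q,r}\le B$.

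The class $\cV_p(B)$ consists of the functions computed by networks of ReLU and linear units on any finite directed acyclic graph, with $\sum_\pi|w_\pi|^p\le B^p$. Here $\pi$ runs over the paths from an input to the output, and $w_\pi$ is the product of the weights along $\pi$. Biases count as edges from a constant input $1$.
\end{dfn}

Group norms and $\ell^p$ path norms with $p\ge1$ were studied in \cite{NTS}. The following inequality explains why the exponent $p=2/3$ belongs to the neural RKBS.

\begin{lem}\label{lem:holder}
Let $1/p=1/q+1/r$, let $s_k\ge0$, and put $s'_j=(\sum_k|W_{jk}s_k|^p)^{1/p}$. Then $\|s'\|_q\le\|W\|_{q,r}\|s\|_q$. Moreover, the row sums $\sum_k|W_{jk}|$ have $\ell^2$ norm at most $\|W\|_{2,1}$.
\end{lem}
\begin{proof}
The triangle inequality in $\ell^{q/p}$ gives $\|s'\|_q^p\le\sum_k\|W_{\cdot k}\|_q^ps_k^p$, and H\"older's inequality gives the first claim. The second is the triangle inequality in $\ell^2$.
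\end{proof}

\subsection*{Entropy and minimax risk}

Given a probability measure $Q$ on $\Bd$, let $\cN(\cF,\eps)$ be the least number of closed $L^2(Q)$ balls of radius $\eps$ that cover $\cF$. Set $\cE(\cF,\eps)=\sup_Q\log\cN(\cF,\eps)$. Finitely many functions at mutual distance greater than $\eps$ remain so for some empirical measure of $Q$. Hence, after halving $\eps$, it suffices to prove upper bounds for finitely supported $Q$.

For a distribution $\rho$ on $\Bd\times[-1,1]$, let $f_\rho(x)=\E[y\mid x]$ and let $\|\cdot\|_\rho$ be the $L^2$ norm of its input marginal. The minimax risk is
\[
\MM(\cF)=\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in\cF}\E\|\hat f-f_\rho\|_\rho^2,
\]
where $\hat f$ is built from $N$ independent samples $(x_i,y_i)$. We write $\bar f$ for $f$ clipped to $[-1,1]$, and $\cR_N(f)=\frac1N\sum_i(\bar f(x_i)-y_i)^2$.

\section{Gaussian Widths and Sparse Expressions}\label{sec:width}

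In this section and the next, $Q$ is finitely supported, functions are restricted to its support, and $\|\cdot\|$ is the norm of the finite-dimensional space $L^2(Q)$. For a standard Gaussian vector $\xi$ in this space, the Gaussian width of a bounded set is $\omega(S)=\E\sup_{f\in S}\langle\xi,f\rangle$. Its properties (G1)--(G5) are listed in Lemma \ref{lem:gauss}. Fix $0<p<1$.

\subsection*{Coverings by sets of small width}

The width passes through sums and activations without loss, but it cannot distinguish a set from its convex hull. Covering numbers can, but they lose at every layer. We use a quantity that combines the two.

\begin{dfn}
For a bounded set $T$, let $\Gamma_p(T)$ be the infimum of all $\Gamma\ge\sup_{f\in T}\|f\|$ such that, for every integer $n\ge1$, the set $T$ is covered by at most $e^n$ sets of width at most $\Gamma n^{1-1/p}$.
\end{dfn}

Clearly $\Gamma_p$ is monotone, homogeneous and unchanged by taking closures.

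\begin{rmk}\label{rmk:K}
Suppose that the condition holds with $e^{Kn}$ sets in place of $e^n$, where $K\ge1$. Then $\Gamma_p(T)\le C_{p,K}\Gamma$. Indeed, for $n\ge K$ we use the covering of level $\lfloor n/K\rfloor$. For $n<K$ we use $T$ itself, whose width is at most $(1+\sqrt{2K})\Gamma$ by {\rm(G3)}.
\end{rmk}

\begin{lem}\label{lem:basic}
Let $\Gamma>\Gamma_p(T)$.
\begin{enumerate}
\item[(i)] $\log\cN(T,\eps)\le C(\Gamma/\eps)^{2p/(2-p)}$ for all $\eps>0$.
\item[(ii)] For integers $k,n\ge1$, the set $\{ah:|a|^p\le k/n,\ h\in T\}$ is covered by $e^{C_pk}$ sets of width at most $4\Gamma kn^{-1/p}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $\eps\ge\Gamma$, one ball suffices. Otherwise take $n=\lceil(\Gamma/\eps)^{2p/(2-p)}\rceil$. By (G4),
\[
\log\cN(T,\eps)\le n+C\Gamma^2n^{2-2/p}\eps^{-2}\le(1+C)n .
\]
(ii) The set $T\cup(-T)$ is covered by four sets of width at most $\Gamma$. So its convex hull $D$ has width at most $3\Gamma$, by (G1) and (G3). Round $a$ toward zero to a multiple $a'$ of $n^{-1/p}$. There are at most $2k^{1/p}+1$ values of $a'$. Choose a set $S\ni h$ in the covering of level $k$. Then $ah$ lies in $a'S+n^{-1/p}D$, whose width is at most $(k/n)^{1/p}\Gamma k^{1-1/p}+3\Gamma n^{-1/p}$.
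\end{proof}

\subsection*{Sparse expressions}

\begin{dfn}[Expression]
An expression over $T$ is a finite binary tree. Its internal nodes are gates $+$, $\max$ or $\min$, acting pointwise, and its leaves are functions $a_kh_k$ with $a_k\in\R$ and $h_k\in T$. Its mass is $\sum_k|a_k|^p$. We denote by $\cG_p(T)$ the set of values of expressions of mass at most one.
\end{dfn}

Multiplying the value by $a\in\R$ multiplies the mass by $|a|^p$; if $a<0$, we exchange $\max$ and $\min$. Applying the ReLU costs nothing, since it is a maximum with a zero leaf. The value of an expression is bounded pointwise by $\sum_k|a_kh_k|$. Neither the size nor the depth of the tree is restricted.

\begin{lem}\label{lem:skeleton}
Fix $n\ge1$, and call an expression light if its mass is at most $1/n$. The value of an expression of mass at most one is computed by a tree of gates with at most $8n$ inputs. Each input is a light expression or a leaf of the original expression, and no leaf serves as an input twice.
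\end{lem}
\begin{proof}
{\it Collapsing a path.} Consider a composition of maps $y\mapsto y*g_i$, where each $*$ is a gate and the expressions $g_i$ have total mass at most $1/n$. We claim that it has the form
\begin{equation}\label{eq:clip}
y\mapsto\max\bigl(U,\min(V,y+Z)\bigr)
\end{equation}
with $U,V,Z$ light. We allow $U=-\infty$ or $V=+\infty$, in which case that gate is omitted. Start from $(U,V,Z)=(-\infty,+\infty,0)$. Adding $g$, taking the maximum with $g$, and taking the minimum with $g$ change the triple respectively into
\[
(U+g,V+g,Z+g),\qquad(\max(U,g),V,Z),\qquad(\min(U,g),\min(V,g),Z).
\]
Each $g_i$ enters each of $U,V,Z$ at most once, which proves the claim.

{\it Recursion.} A light expression needs one input. We show by induction on the size of the tree that an expression of mass $m>1/n$ needs at most $8nm-3$ inputs. Walk down from the root, moving to a child of largest mass as long as that child has mass at least $m-1/n$. Let $u$ be the last node reached. The subtrees left behind have total mass at most $1/n$. Thus the value is \eqref{eq:clip} applied to the value at $u$, which takes at most three additional inputs.

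If $u$ is a leaf, or if both its children are light, we need at most $5\le8nm-3$ inputs. If exactly one child is not light, its mass is less than $m-1/n$, and we need at most $4+8n(m-1/n)-3$. If neither child is light, we need at most $3+8nm-6$.
\end{proof}

The next result is the core of the paper.

\begin{thm}[Closure theorem]\label{thm:closure}
For every bounded set $T$, we have $\Gamma_p(\cG_p(T))\le C_p\Gamma_p(T)$.
\end{thm}
\begin{proof}
Let $\Gamma>\Gamma_p(T)$ and $\cG=\cG_p(T)$. Elements of $\cG$ have norm at most $\Gamma$, so $\omega(\cG)<\infty$. Fix $n$, and represent $f\in\cG$ as in Lemma \ref{lem:skeleton}. Give each light input the label $k=0$, and each remaining input $ah$ the label $k=\lceil n|a|^p\rceil$. The labels sum to at most $9n$.

We record the shape of the tree, its gates and the labels. There are at most $e^{Cn}$ possibilities. For each input with $k\ge1$, we also record a set of Lemma \ref{lem:basic}(ii) that contains it. In total there are at most $e^{C_pn}$ records. The light inputs lie in $n^{-1/p}\cG$. By (G2), the functions with a given record form a set of width at most
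\begin{equation}\label{eq:piece}
\bigl(36\Gamma+8\omega(\cG)\bigr)n^{1-1/p}.
\end{equation}
Now (G3) gives an inequality in which $\omega(\cG)$ appears on both sides:
\[
\omega(\cG)\le36\Gamma+8n^{1-1/p}\omega(\cG)+\Gamma\sqrt{2C_pn}.
\]
Since $p<1$, we can choose $n$, depending only on $p$, with $8n^{1-1/p}\le1/2$. Hence $\omega(\cG)\le C_p\Gamma$. We insert this in \eqref{eq:piece}, which holds for all $n$, and apply Remark \ref{rmk:K}.
\end{proof}

\subsection*{Affine functions and Lipschitz maps}

Let $\cA$ be the set of functions $a_0+\sum_ia_ix_i$ on $\Bd$ with $\sum_{i\ge0}|a_i|\le1$. Let $\Lambda$ be the set of $1$-Lipschitz maps of $[-1,1]$ into itself. Its $\eps$-entropy in the uniform norm is at most $C/\eps$ \cite{KT}.

\begin{lem}\label{lem:affine}
$\Gamma_{2/3}(\cA)\le C$ in every dimension.
\end{lem}
\begin{proof}
List the functions $1,x_1,\dots,x_d$ as $v_1,v_2,\dots$ by decreasing norm. Their squared norms sum to at most $2$, so $\|v_i\|^2\le2/i$. Fix $n$ and put $t_i=n^{-1}\log(e+i/n)$. Round the coefficient of $v_i$ toward zero to $m_it_i$, with $m_i\in\Z$. Since $\sum_i|m_i|t_i\le1$, the number of possible vectors $m$ is at most
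\[
e^{2n}\prod_i\sum_{k\in\Z}(e+i/n)^{-2|k|}\le e^{2n}\exp\Bigl(3\sum_{i\ge1}(e+i/n)^{-2}\Bigr)\le e^{4n}.
\]
The remainders satisfy $\sum_i|r_i|\le1$ and $|r_i|\le t_i$. With $\xi_i=\langle\xi,v_i\rangle$, this gives
\[
\sum_ir_i\xi_i\le n^{-1/2}+\sum_it_i(|\xi_i|-n^{-1/2})_+ .
\]
For $i\le n$, we bound the expected positive part by $\E|\xi_i|\le\sqrt{2/i}$. For $i>n$, we bound it by $n^{3/2}\E\xi_i^4\le12n^{3/2}/i^2$. Both sums are then at most $Cn^{-1/2}$, and Remark \ref{rmk:K} applies.
\end{proof}

\begin{lem}\label{lem:lip}
If the functions in $T$ take values in $[-1,1]$, then
\[
\omega(\Lambda\circ T)\le C(1+\omega(T)),\qquad\Gamma_{2/3}(\Lambda\circ T)\le C(1+\Gamma_{2/3}(T)).
\]
\end{lem}
\begin{proof}
Let $S\subset T$, and let $\Lambda'\subset\Lambda$ have uniform diameter at most $2/n$. Choose an admissible sequence $S_j\subset S$ that is nearly optimal in (G5). Choose an admissible sequence $\Lambda_j\subset\Lambda'$ of uniform nets of radius $\min(2/n,C2^{-j})$. The sets $\Lambda_0\circ S_0$ and $\Lambda_{j-1}\circ S_{j-1}$, $j\ge1$, form an admissible sequence in $\Lambda'\circ S$. Since $\|\phi\circ f-\phi'\circ f'\|\le\|\phi-\phi'\|_\infty+\|f-f'\|$, property (G5) yields
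\[
\omega(\Lambda'\circ S)\le C\sum_j2^{j/2}\min(1/n,2^{-j})+C\omega(S)\le C\bigl(n^{-1/2}+\omega(S)\bigr).
\]
The case $n=1$ gives the first claim. For the second, cover $\Lambda$ by $e^{Cn}$ such sets $\Lambda'$, let $S$ run over a covering of $T$ of level $n$, and use Remark \ref{rmk:K}.
\end{proof}

\section{Metric Entropy of Neural RKBS}\label{sec:entropy}

\subsection*{Bounded sum of the layer norms}

\begin{thm}[Entropy of the discrete neural RKBS]\label{thm:entropy}
For every activation, depth and dimension, and all $R\ge1$ and $\eps>0$,
\[
\cE(\cF_R,\eps)\le e^{CR}/\eps .
\]
\end{thm}
\begin{proof}
Let $p=2/3$ and define
\[
T_1=\eta\cA,\qquad T_{\ell+1}=\sqrt2\,\eta\,\overline{\cG_p(\Lambda\circ T_\ell)}.
\]
By Theorem \ref{thm:closure} and Lemmas \ref{lem:affine} and \ref{lem:lip}, there is an absolute constant $\eta>0$ such that, for all $\ell$, the functions in $T_\ell$ take values in $[-1,1]$ and $\Gamma_p(T_\ell)\le1$. By Lemma \ref{lem:basic}(i), it suffices to show that $\cF_R\subset e^{2R/\eta}T_{L+1}$.

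{\it Rescaling.} Write $f\in\cF_R$ as $f_\mu$, with $\|\mu_\ell\|\le M_\ell$, $M_\ell>0$ and $\sum_\ell M_\ell\le2R$. The numbers $t_\ell=e^{-2R/\eta}\prod_{i=\ell}^L(M_i/\eta)$ are at most one, and $t_{\ell+1}/t_\ell=\eta/M_\ell$. Hence the vectors $t_\ell x^{(\ell)}$ are the layers of a network with output $e^{-2R/\eta}f$ and all layer norms at most $\eta$. Its activations $\sigma_\ell=t_\ell\sigma(\cdot/t_\ell)$ are $1$-Lipschitz and vanish at zero. From now on, $x^{(\ell)}$ refers to this network.

{\it Induction.} We claim that $x^{(\ell)}_k\in s_kT_\ell$ for some $s_k\ge0$ with $\|s\|_2\le1$. For $\ell=1$, this is the last statement of Lemma \ref{lem:holder}. Suppose that $x_k^{(\ell)}=s_kg_k$ with $g_k\in T_\ell$. Since $\sigma_\ell(s_k\cdot)/s_k\in\Lambda$ when $s_k>0$, we can write $\sigma_\ell(x_k^{(\ell)})=s_ku_k$ with $u_k\in\Lambda\circ T_\ell$. The bias has the same form, with $s_0=1$ and $u_0=1$. If $W$ is the matrix with columns $w_k^{(\ell+1)}$, then
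\[
x_j^{(\ell+1)}=\sum_{k\ge0}W_{jk}s_ku_k\in s'_j\,\overline{\cG_p(\Lambda\circ T_\ell)},
\]
where $\|s'\|_2\le\sqrt2\,\eta$ by Lemma \ref{lem:holder}. This proves the claim. The case $\ell=L+1$ gives the inclusion, since $sT_{L+1}\subset T_{L+1}$ for $0\le s\le1$.
\end{proof}

\subsection*{Bounded product of the layer norms}

For the ReLU, a whole network is a single expression. The closure theorem is then applied only once.

\begin{thm}[ReLU networks of any depth]\label{thm:relu}
Let $\sigma$ be the ReLU and $0<p<1$. Then
\[
\cE(\cP_{2,1}(B),\eps)\le CB/\eps,\qquad
\cE(\cV_p(B),\eps)\le C_p(B/\eps)^{2p/(2-p)}\log(d+2).
\]
Moreover, $\cP_{q,r}(B)\subset\cV_p(d^{1/q}B)$ when $1/p=1/q+1/r$.
\end{thm}
\begin{proof}
Let $\cG=\cG_{2/3}(\cA)$. If $x_k^{(\ell)}\in s_k\cG$ for all $k$, then $x_j^{(\ell+1)}\in s_j'\cG$, with $s'$ as in Lemma \ref{lem:holder}. Starting from the row sums of $W_1$, we obtain $\cP_{2,1}(B)\subset B\cG$. The first bound follows from Lemma \ref{lem:affine}, Theorem \ref{thm:closure} and Lemma \ref{lem:basic}(i).

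Unfolding a directed acyclic graph into a tree produces one leaf for each path. Hence $\cV_p(B)\subset B\cG_p(T)$ with $T=\{1,x_1,\dots,x_d\}$. For $n\ge\log(d+2)$, cover $T$ by points, which have width zero. For smaller $n$, use $\omega(T)\le\sqrt{2\log(d+2)}$. Thus $\Gamma_p(T)\le\sqrt2\,(\log(d+2))^{1/p-1/2}$, and the second bound follows in the same way.

The last claim is Lemma \ref{lem:holder}, iterated from $s=(1,\dots,1)\in\R^d$.
\end{proof}

For other activations, long paths do not collapse as in \eqref{eq:clip}. Nevertheless the exponent is the same.

\begin{thm}[Any activation and any depth]\label{thm:any}
For every activation and $0<\eps\le B$,
\[
\cE(\cP_{2,1}(B),\eps)\le\frac B\eps\exp\Bigl(C\sqrt{\log(eB/\eps)}\Bigr).
\]
In particular, the Rademacher complexity of $\cP_{2,1}(B)$ on any $N$ points of $\Bd$ is at most $CB/\sqrt N$.
\end{thm}
\begin{proof}
Let $\cU_L$ be the class of networks without biases, with $L$ hidden layers and $\|W_\ell\|_{2,1}\le1$, in which each layer has its own $1$-Lipschitz activation $\sigma_\ell$ vanishing at zero. Their layers are $1$-Lipschitz maps, and $\|x^{(\ell)}\|_2\le1$. The identity is an allowed activation, so $\cU_L\subset\cU_{L+1}$. Rescaling the layers gives $\cP_{2,1}(B)\subset B\bigcup_L\cU_L$. We may thus take $B=1$.

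{\it Step 1: polynomial dependence on the depth.} We show that, for $0<\eps\le1$,
\begin{equation}\label{eq:poly}
\log\cN(\cU_L,\eps)\le CL^4\eps^{-1}\log(e/\eps).
\end{equation}
Changing each activation by at most $\eps/(3L)$ on $[-1,1]$ changes the output by at most $\eps/3$. So we may take the activations from a list of $\exp(CL^2/\eps)$ tuples.

For a neuron $j$, let $s_j$ be the $\ell^1$ norm of its incoming weights. Then $x_j^{(\ell)}\in s_j\cU_L$, and $\sum_js_j^2\le1$ in each layer. Unfold the network into a tree. A node $v$ is a path from the output down to a neuron $j$ of some layer $\ell$. Let $t_v\le1$ be the absolute product of its weights, and put $z_v=t_vx_j^{(\ell)}$ and $a_v=t_vs_j$. Discard the nodes with $a_v=0$. For $\ell\ge2$, summing over the children $u$ of $v$, we have
\[
z_v=\sum_u\pm t_u\sigma_{\ell-1}(z_u/t_u),\qquad\sum_ua_u^{2/3}\le a_v^{2/3},
\]
the latter by H\"older's inequality. Fix $n$. Call $v$ heavy if it is the root or if $a_v^{2/3}>1/n$, and put $k_v=\lceil na_v^{2/3}\rceil$. The heavy nodes form a subtree with at most $Ln+1$ nodes, and their labels $k_v$ sum to at most $2(L+1)n$.

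The term of a child $u$ belongs to $a_u\,\Lambda\circ\cU_L$. Over the children of $v$ that are not heavy, $\sum_ua_u\le n^{-1/2}a_v^{2/3}\le k_vn^{-3/2}$. Their total contribution therefore lies in $k_vn^{-3/2}\operatorname{conv}(\Lambda\circ\cU_L)$. By Lemma \ref{lem:lip}, this set has width at most $Ck_vn^{-3/2}\Omega$, where $\Omega=1+\omega(\cU_L)$. If $v$ is heavy and belongs to the first layer, then $z_v\in a_v\cA$. By Lemmas \ref{lem:affine} and \ref{lem:basic}(ii), it lies in one of $e^{Ck_v}$ sets of width at most $Ck_vn^{-3/2}$.

For each heavy $u$ other than the root, round the parameter of the $1$-Lipschitz gate $z\mapsto t_u\sigma_{\ell-1}(z/t_u)$ up to a multiple of $\eps/(6Ln)$. On $|z|\le t_u$, the gate moves by at most twice the rounding error. So the output moves by at most $\eps/3$.

Now record the activations, the heavy subtree, its signs, labels and rounded parameters, and the sets chosen in the first layer. By (G2), each record determines a set of width at most $CLn^{-1/2}\Omega$. Counting the records and applying (G4) at radius $\eps/3$, we get
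\[
\log\cN(\cU_L,\eps)\le C\Bigl(\frac{L^2}\eps+Ln\log\frac{eLn}\eps+\frac{L^2\Omega^2}{n\eps^2}\Bigr).
\]
Take $n=\lceil K/\eps\rceil$ with $K\ge L$. Dudley's bound in (G4) gives
\[
\Omega\le C\sqrt{LK\log(eK)}+CL\Omega/\sqrt K .
\]
If $K$ is a large multiple of $L^2$, this implies $\Omega\le CL^2$, and \eqref{eq:poly} follows.

{\it Step 2: removing the depth.} Fix an integer $j\ge2$, and put
\[
\delta=2^{-j},\qquad\theta=2(2\delta)^j,\qquad L_0=j+2j^2/\delta .
\]
Let $f\in\cU_L$, where we may assume $L\ge L_0$. Call the layer $x^{(\ell)}\mapsto x^{(\ell+1)}$ thin if the norms of all its columns but one sum to at most $\delta$. Otherwise every column has norm at most $1-\delta$. The squared column norms then sum to at most $1-\delta$, so the layer is $\sqrt{1-\delta}$-Lipschitz. If fewer than $j$ of the layers $\ell=1,\dots,L_0$ are thin, then $|f|\le e^{-j^2}\le\theta$.

Otherwise, take the first $j$ thin layers. Let $y_i\in\cU_{L_0}$ be the coordinate of $x^{(\ell)}$ that corresponds to the exceptional column of the $i$-th one. For $x,x'\in\Bd$, put
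\[
D_0=2,\qquad D_i=|y_i(x)-y_i(x')|+\delta D_{i-1}.
\]
By induction, the images of $x$ and $x'$ after the $i$-th thin layer are at distance at most $D_i$. Consequently $|y_i(x)-y_i(x')|\le D_{i-1}$, and
\begin{equation}\label{eq:thin}
|f(x)-f(x')|\le D_j=|y(x)-y(x')|_*+2\delta^j,\qquad|y|_*=\sum_i\delta^{j-i}|y_i|.
\end{equation}
We next partition $\Bd$ into at most $\delta^{-i}$ cells, on each of which $D_i\le2(2\delta)^i$. On a cell of level $i-1$, the values of $y_i$ lie in an interval of length $2(2\delta)^{i-1}$. Cutting this interval into $1/\delta$ equal parts gives the cells of level $i$. Pick a point $x_m$ in each cell of level $j$, and set
\[
F(y)=\min_m\bigl(f(x_m)+|y-y(x_m)|_*\bigr).
\]
By \eqref{eq:thin}, $|f-F\circ y|\le2\theta$. The function $F$ is $1$-Lipschitz in each variable and is determined by at most $(j+1)2^{j^2}$ numbers in $[-1,1]$. Round these numbers to precision $\theta/j$, and replace each $y_i$ by a point of a $(\theta/j)$-net of $\cU_{L_0}$. The total error is at most $5\theta$. By \eqref{eq:poly}, the logarithm of the number of resulting functions is at most $2^{j^2+Cj}$. Since $\theta=2^{1+j-j^2}$, the least $j$ with $5\theta\le\eps$ gives the entropy bound.

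Finally, Dudley's bound gives $\omega(\cP_{2,1}(B))\le CB$. The Rademacher complexity is at most $\sqrt{\pi/(2N)}$ times the width for the empirical measure.
\end{proof}

\section{A Representer Theorem without the Sample Size}\label{sec:representer}

Let $Q$ be any probability measure on $\Bd$, and let $\cR:L^2(Q)\to[0,\infty)$ be $\kappa$-Lipschitz. This covers the empirical and the expected risk of any Lipschitz loss. For $\lambda>0$, consider
\[
\cS(\mu)=\cR(f_\mu)+\lambda\|\mu\| .
\]
A hidden neuron is \emph{active} if one of its incoming or outgoing weights, including its bias, is nonzero. Let $d_\ell$ be the number of active neurons in layer $\ell$.

\begin{thm}[Representer theorem]\label{thm:representer}
The functional $\cS$ attains its minimum, both over all $\mu$ and over each ball $\|\mu\|\le R$. Suppose that $\|\mu\|\le R$ and that $\cS(\mu)\le\cS(\nu)$ whenever $\|\nu\|\le2R$. Then, for $\ell=1,\dots,L$,
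\[
d_\ell\le6R^{2/3}(\kappa e^R/\lambda)^{4/3}.
\]
If $\sigma$ is positively homogeneous, then $d_\ell\le24\sqrt R\,\kappa e^R/\lambda$.
\end{thm}

Every global minimizer satisfies the hypothesis with $R=\|\mu\|\le\cR(0)/\lambda$. It is therefore a finite network, with a width bound independent of $Q$, $d$ and $L$.

\begin{proof}
Let $\|\mu\|\le R$ and $\tau=\lambda e^{-R}/\kappa$. For a neuron $k$ of layer $\ell$, define its outgoing and incoming costs
\[
a_k=\|w_k^{(\ell+1)}\|_2,\qquad b_k=\sum_{j:\,w_j^{(\ell)}\ne0}\frac{(w_j^{(\ell)})_k^2}{\|w_j^{(\ell)}\|_2}.
\]
Both sequences sum to at most $R$, and $k$ is active exactly when $a_k+b_k>0$. Put $M_i=\max(1,\|\mu_i\|)$, so that $\prod_iM_i\le e^R$. The scalars that multiply the vectors $w_j^{(\ell)}$ are bounded by $\prod_{i<\ell-1}M_i$. By Cauchy--Schwarz, $|\sigma(x_k^{(\ell)})|\le\sqrt{b_k}\prod_{i<\ell}M_i$. Also, the output is a Lipschitz function of $x^{(\ell+1)}$ with constant $\prod_{i>\ell}M_i$.

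{\it Deleting neurons.} Set to zero all incoming and outgoing weights of a set $I$ of neurons of layer $\ell$. Since $\sqrt{t^2-u}\le t-u/(2t)$, the norm decreases by at least $\sum_{k\in I}(a_k+b_k/2)$. Thus $\cS$ increases by at most
\begin{equation}\label{eq:delete}
\lambda\sum_{k\in I}\bigl(a_k\sqrt{b_k}/\tau-a_k-b_k/2\bigr).
\end{equation}
The term of an active neuron with $b_k<\tau^2$ is negative.

{\it Existence of a minimizer.} Delete all neurons with $b_k<\tau^2$, one layer after another. This increases neither $\cS$ nor the norm, and leaves at most $R/\tau^2$ neurons in each layer. After relabeling the neurons, the infimum over the ball is the infimum of a continuous function over a finite-dimensional compact set. For the unconstrained problem, take $R=\cR(0)/\lambda$.

{\it Bounding the width.} Now let $\mu$ satisfy the hypothesis. By \eqref{eq:delete}, every active neuron has $b_k\ge\tau^2$, so there are finitely many. Let $I$ be a nonempty set of active neurons of layer $\ell$. Independently for each $k\in I$, either delete $k$ or double its outgoing weights, with equal probabilities. The new norm is at most $2R$, and its expectation is at most $\|\mu\|-\frac14\sum_Ib_k$.

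The vector $x^{(\ell+1)}$ changes by $\sum_I\pm w_k^{(\ell+1)}\sigma(x_k^{(\ell)})$, with independent signs. So the expected $L^2(Q)$ norm of the change of the output is at most $e^R(\sum_Ia_k^2b_k)^{1/2}$. Minimality gives $\frac\tau4\sum_Ib_k\le(\sum_Ia_k^2b_k)^{1/2}$, whence
\begin{equation}\label{eq:dropout}
\sum_{k\in I}b_k\le16\tau^{-2}\max_{k\in I}a_k^2 .
\end{equation}
At least $d_\ell/2$ active neurons have $a_k\le2R/d_\ell$. For this set, \eqref{eq:dropout} gives $d_\ell^3\le128R^2\tau^{-4}$, which is the first bound.

{\it Homogeneous activations.} Multiplying the incoming weights of $k$ by $t>0$ and its outgoing weights by $1/t$ does not change $f_\mu$. The derivative of the norm at $t=1$ is $b_k-a_k$, so $a_k=b_k$. By \eqref{eq:dropout}, at most $\min(32u/\tau^2,2R/u)$ neurons have $u/2<a_k\le u$. Summing over $u=2^i\tau\sqrt R/4$, $i\in\Z$, gives $d_\ell\le24\sqrt R/\tau$.
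\end{proof}

\section{Minimax Rates for Deep Networks}\label{sec:rates}

\begin{thm}[Minimax rate of the discrete neural RKBS]\label{thm:rate}
There is an absolute constant $C_0$ with the following property. Let $R\ge1$, $f_\rho\in\cF_R$ and $\lambda=e^{C_0R}N^{-2/3}$. Let $\hat\mu$ minimize $\cR_N(f_\mu)+\lambda\|\mu\|$ over $\|\mu\|\le4R$. With probability at least $1-e^{-N^{1/3}}$,
\[
\|\bar f_{\hat\mu}-f_\rho\|_\rho^2\le4R\lambda,
\]
and all hidden widths are at most $e^{CR}N^{8/9}$, or $e^{CR}N^{2/3}$ if $\sigma$ is positively homogeneous. In particular,
\[
\MM(\cF_R)\le e^{CR}N^{-2/3}.
\]
Conversely, suppose that $\sigma$ vanishes identically on no neighborhood of zero. Then there is $\gamma=\gamma(\sigma,L,R)>0$ such that $\MM(\cF_R)\ge\gamma N^{-2/3}$ for $d\ge N^{1/3}/\gamma$, and $\cE(\cF_R,\eps)\ge\gamma/\eps$ for $\eps\le\gamma$ and $d\ge1/(\gamma\eps)$.
\end{thm}
\begin{proof}
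{\it Upper bound.} Apply Lemma \ref{lem:ls} to $\cF_{4R}$, with $p=2/3$ and $u=N^{1/3}$. By Theorem \ref{thm:entropy}, its error term is at most $\lambda R$ if $C_0$ is large enough. Comparing $\hat\mu$ with a representation of $f_\rho$ of norm at most $3R/2$, we find
\[
\|\bar f_{\hat\mu}-f_\rho\|_\rho^2\le2\lambda\bigl(\tfrac32R-\|\hat\mu\|\bigr)+\lambda R=2\lambda(2R-\|\hat\mu\|).
\]
This gives the risk bound and shows that $\|\hat\mu\|\le2R$. Theorem \ref{thm:representer}, with radius $2R$ and $\kappa=4$, gives the widths. The exceptional event adds at most $4e^{-N^{1/3}}$ to the expected error.

{\it Lower bound.} There are points $t_0$ arbitrarily close to zero at which $\sigma'(t_0)$ exists and is nonzero. Consider the network of width one with $x^{(1)}=t_0+t$ and $x^{(\ell+1)}=t_0+\eta(\sigma(x^{(\ell)})-\sigma(t_0))$, omitting the summand $t_0$ in the output. Its output $g(t)$ satisfies $g(0)=0$ and $g'(0)\ne0$. Put $t=\langle w,x\rangle$ with $w\in\{0,R/(2n)\}^n$, where $n\le d$. If $|t_0|$ and $\eta>0$ are small, these networks lie in $\cF_R$.

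Let $Q$ be uniform on the basis vectors $e_1,\dots,e_n$. On them, the networks take all patterns of the two values $0$ and $g(R/(2n))$. The latter has order $1/n$ for large $n$. So Lemma \ref{lem:cube} applies, with $\psi_i=\pm\sqrt n\,1_{\{e_i\}}$ and $\delta$ of order $n^{-3/2}$. Take $n$ to be a large multiple of $N^{1/3}$ for the risk, and a small multiple of $1/\eps$ for the entropy.
\end{proof}

\begin{thm}[Rates independent of the architecture]\label{thm:rate2}
Let $B\ge1$.
\begin{enumerate}
\item[(i)] For the ReLU and $N\ge2B$,
\[
c(B/N)^{2/3}\le\sup_d\MM(\cP_{2,1}(B))\le C(B/N)^{2/3}.
\]
\item[(ii)] For $0<p<1$,
\[
\MM(\cV_p(B))\le C_pB^p\bigl(\log(d+2)/N\bigr)^{1-p/2}.
\]
For the ReLU and $1/p=1/q+1/r>1$, the same bound holds for $\cP_{q,r}(B)$, with $d^{1/q}B$ in place of $B$.
\item[(iii)] For any activation and any $p\in(2/3,1)$, $\MM(\cP_{2,1}(B))\le C_pB^pN^{p/2-1}$.
\end{enumerate}
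\end{thm}
\begin{proof}
For the upper bounds, minimize $\cR_N$ over the class to within $1/N$. Apply Lemma \ref{lem:ls} with Theorem \ref{thm:relu} or Theorem \ref{thm:any}, and integrate in $u$. For the lower bound in (i), take $d=n=\lceil(4B^2N)^{1/3}\rceil\ge2B$ and the functions $\sigma(\langle w,x\rangle)$ with $w\in\{0,B/n\}^n$. As in the previous proof, Lemma \ref{lem:cube} applies, now with $\delta=Bn^{-3/2}$.
\end{proof}

Neither $B$ nor the architecture has to be known, and the target need not belong to the class. For a ReLU network $f$ without biases, put $B(f)=1+\inf\{B:f\in\cP_{2,1}(B)\}$.

\begin{cor}[Oracle inequality]
There is an absolute constant $C_1$ with the following property. If $\hat f$ minimizes $\cR_N(f)+C_1(B(f)/N)^{2/3}$ to within $1/N$ over all such networks, then for every $\rho$,
\[
\E\|\overline{\hat f}-f_\rho\|_\rho^2\le\inf_g\Bigl\{2\|g-f_\rho\|_\rho^2+C(B(g)/N)^{2/3}\Bigr\}.
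\]
\end{cor}
\begin{proof}
Apply Lemma \ref{lem:ls} to $\cP_{2,1}(2^j)$ with $u+j$ in place of $u$, and take a union bound over $j\ge1$. Since $j/N\le C(2^j/N)^{2/3}$, we obtain, simultaneously for all $f$,
\[
\|\bar f-f_\rho\|_\rho^2\le2\bigl(\cR_N(f)+C_1(B(f)/N)^{2/3}-\cR_N(f_\rho)\bigr)+Z,
\]
where $\E Z\le C/N$. Compare $\hat f$ with a fixed $g$ and take expectations.
\end{proof}

\subsection*{Lower bounds in low dimension}

The lower bounds above use many input variables. For the ReLU, a hidden layer forces the same exponents with few variables.

\begin{prop}\label{prop:lower}
Let $\sigma$ be the ReLU, $1/p=1/q+1/r\ge1$ and $d\ge3$. Then
\[
\MM(\cP_{q,r}(1))\ge c_dN^{p/2-1-C/d}.
\]
If $d\ge\log_2N+4$, then $\MM(\cP_{q,r}(1))\ge cN^{p/2-1}(\log eN)^{-C}$. Both bounds hold already with one hidden layer.
\end{prop}
\begin{proof}
Let $x=d^{-1/2}(1,u)$ with $u$ uniform on $[0,1]^{d-1}$, and let $\psi(t)=\sqrt3\,(1-4\operatorname{dist}(t,\Z))$. Fix an integer $M\ge2$. The $n=M^{d-2}$ vectors $k\in\{1\}\times\{1,\dots,M\}^{d-2}$ are pairwise nonparallel, so the functions $\psi_k=\psi(\langle k,u\rangle)$ are orthonormal. Each is a sum of at most $3dM$ ReLU neurons, with output weights at most $14$ and input weights at most $d^{3/2}M$ in absolute value. A combination with coefficients in $\{0,\delta\}$ therefore has
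\[
\|W_1\|_{q,r}\|W_2\|_{q,r}\le14\,\delta\,d^{5/2}M(3dMn)^{1/p}.
\]
For $\delta=n^{-1/p}(dM)^{-C}$, this is at most one and the combination is bounded by $1/2$. If $n^{2/p}\ge4N$, Lemma \ref{lem:cube} gives risk at least $n^{1-2/p}(dM)^{-2C}/16$. For the first claim, take the least admissible $M$. For the second, take $M=2$ and use only the least admissible number of coordinates.
\end{proof}

\begin{rmk}[The gain is due to nonconvexity]
The convex hull of $\cP_{2,1}(1)$ contains the ReLU networks with one hidden layer in $\cP_{2,2}(d^{-1/2})$. The preceding construction with $p=1$ shows that its minimax risk is at least $c_dN^{-1/2-C/d}$. Thus, for large $d$, the rate $N^{-2/3}$ cannot be obtained by embedding the class in a ball of a Banach space.
\end{rmk}

\begin{rmk}[Sharpness of the width bound]
For the ReLU and $L=1$, the order $1/\lambda$ in Theorem \ref{thm:representer} is optimal up to logarithms. Take the functions $g$ constructed above with $(q,r)=(2,1)$, $M=2$, and the largest $d$ such that $\delta\sqrt n/5\ge3\lambda$. They satisfy $\Phi(g)\le2$. For $\cR(f)=\|f-g\|_{L^2(Q)}$, a minimizer has norm at most $2$ and lies within $2\lambda$ of $g$. Networks of norm at most $2$ and width at most $J$ have $\lambda$-entropy at most $CJd\log(Jd/\lambda)$. If they include a minimizer for every $g$, this entropy is at least $n/8$ by Lemma \ref{lem:cube}. Hence $J\ge c\lambda^{-1}(\log(1/\lambda))^{-C}$ for small $\lambda$.
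\end{rmk}

\section{Conclusions and future work}

Alternating total variation norms with the hidden space $\ell^2$ produces an $\ell^{2/3}$ constraint on the paths of a network. This constraint accounts for the minimax rate $N^{-2/3}$ of the discrete neural RKBS, which does not deteriorate with width, depth or dimension. The same pair of norms makes every minimizer finite, whatever the amount of data.

Several questions remain. In a fixed dimension, we determine the exponent for the ReLU only up to $O(1/d)$. We do not know whether the subpolynomial factor in Theorem \ref{thm:any} is needed. The closure theorem requires $p<1$, so it does not apply to weight decay. Finally, our estimators are global minimizers of nonconvex problems, and we make no claim about the cost of computing them.

\begin{thebibliography}{99}
\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18 (2017).
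\bibitem{BK} A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
\bibitem{BBM} P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Ann. Statist.} 33 (2005).
\bibitem{BFT} P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS} (2017).
\bibitem{BDRV1} F. Bartolucci, E. De Vito, L. Rosasco and S. Vigogna. Understanding neural networks with reproducing kernel Banach spaces. \emph{Appl. Comput. Harmon. Anal.} 62 (2023).
\bibitem{BDRV} F. Bartolucci, E. De Vito, L. Rosasco and S. Vigogna. Neural reproducing kernel Banach spaces and representer theorems for deep networks. arXiv:2403.08750.
\bibitem{Bre} R. P. Brent. The parallel evaluation of general arithmetic expressions. \emph{J. ACM} 21 (1974).
\bibitem{CXY} X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.} 32 (2010).
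\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99 (1994).
\bibitem{EW} W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT} (2018).
\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer. Sparse regularization with $\ell^q$ penalty term. \emph{Inverse Problems} 24 (2008).
\bibitem{HSB} T. J. Heeringa, L. Spek and C. Brune. Deep networks are reproducing kernel chains. arXiv:2501.03697.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{Kol} V. Koltchinskii. \emph{Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems}. Springer, 2011.
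\bibitem{Led} J. Lederer. Statistical guarantees for sparse deep learning. \emph{AStA Adv. Stat. Anal.} 108 (2024).
\bibitem{NN} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. \emph{COLT} (2015).
\bibitem{OP} G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
\bibitem{PN} R. Parhi and R. D. Nowak. What kinds of functions do deep neural networks learn? Insights from variational spline theory. \emph{SIAM J. Math. Data Sci.} 4 (2022).
\bibitem{RWY} G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{SCHU} S. Scardapane, D. Comminiello, A. Hussain and A. Uncini. Group sparse regularization for deep neural networks. \emph{Neurocomputing} 241 (2017).
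\bibitem{Sel} M. Sellke. On size-independent sample complexity of ReLU networks. \emph{Inform. Process. Lett.} 186 (2024).
\bibitem{SPLN} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks. \emph{J. Mach. Learn. Res.} 25 (2024).
\bibitem{SX} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24 (2024).
\bibitem{TXL} M. Taheri, F. Xie and J. Lederer. Statistical guarantees for regularized neural networks. \emph{Neural Networks} 142 (2021).
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZW} K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? \emph{ICLR} (2023).
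\end{thebibliography}

\appendix

\section{Tools from Gaussian processes and regression}\label{sec:app}

A sequence of subsets $S_j$ of a set is \emph{admissible} if $|S_0|=1$ and $|S_j|\le2^{2^j}$.

\begin{lem}\label{lem:gauss}
Let $Q$ be finitely supported, and let $S,S'\subset L^2(Q)$ be bounded and nonempty.
\begin{enumerate}
\item[(G1)] The width is monotone and invariant under translations, closures and convex hulls. Also $\omega(aS)=|a|\omega(S)$.
\item[(G2)] $\omega(S*S')\le\omega(S)+\omega(S')$ for $*\in\{+,\max,\min\}$, and $\omega(\phi\circ S)\le\omega(S)$ for each fixed $1$-Lipschitz $\phi$.
\item[(G3)] If $S$ is covered by $m$ sets of width at most $a$, then $\omega(S)\le a+\sqrt{2\log m}\,\sup_{f\in S}\|f\|$.
\item[(G4)] $c\sup_\eps\eps\sqrt{\log\cN(S,\eps)}\le\omega(S)\le C\int_0^\infty\sqrt{\log\cN(S,\eps)}\,d\eps$.
\item[(G5)] Up to absolute constants, $\omega(S)$ equals the infimum of $\sup_{f\in S}\sum_{j\ge0}2^{j/2}\operatorname{dist}(f,S_j)$ over admissible sequences in $S$.
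\end{enumerate}
\end{lem}
\begin{proof}
Property (G1) and the case of sums are immediate. The rest of (G2) follows from the Sudakov--Fernique inequality. For $\max$ and $\min$ we have $\|f*f'-g*g'\|^2\le\|f-g\|^2+\|f'-g'\|^2$, so we compare with the process $\langle\xi,f\rangle+\langle\xi',f'\rangle$, where $\xi'$ is an independent copy of $\xi$. For (G3), intersect the sets with $S$ and apply Gaussian concentration to each supremum. Property (G4) consists of the inequalities of Sudakov and Dudley, and (G5) is Talagrand's majorizing measure theorem. See \cite[Chapters 5, 7 and 8]{Ver}.
\end{proof}

\begin{lem}\label{lem:ls}
Let $0<p<1$, $\alpha=2p/(2-p)$ and $A\ge1$. Let $\cF$ be a class of continuous functions on $\Bd$ with $\cE(\cF,\eps)\le(A/\eps)^\alpha$ for all $\eps>0$. For every $\rho$ and $u>0$, with probability at least $1-e^{-u}$, all $f\in\cF$ satisfy
\[
\|\bar f-f_\rho\|_\rho^2\le2\bigl(\cR_N(f)-\cR_N(f_\rho)\bigr)+C_p\bigl(A^pN^{p/2-1}+u/N\bigr).
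\]
\end{lem}
\begin{proof}
The excess losses $g=(\bar f-y)^2-(f_\rho-y)^2$ satisfy $|g|\le4$, $\E g=\|\bar f-f_\rho\|_\rho^2$ and $\E g^2\le16\E g$. Their uniform entropy is at most $(4A/\eps)^\alpha$. By \cite[Section 3.4]{Kol}, those with $\E g^2\le t$ have expected Rademacher complexity at most
\[
C_p\bigl(A^{\alpha/2}t^{(2-\alpha)/4}N^{-1/2}+A^pN^{p/2-1}\bigr).
\]
This is a sub-root function of $t$, with fixed point of order $A^pN^{p/2-1}$. The claim is \cite[Theorem 3.3]{BBM} with $K=2$.
\end{proof}

\begin{lem}\label{lem:cube}
Let $\psi_1,\dots,\psi_n$ be orthonormal in $L^2(Q)$. Suppose that, for each $\theta\in\{0,\delta\}^n$, the sum $\sum_i\theta_i\psi_i$ is bounded by $1/2$ and agrees with a member of $\cF$, both $Q$-almost everywhere. Then $\cE(\cF,\delta\sqrt n/5)\ge n/8$. If $N\delta^2\le1/4$, then $\MM(\cF)\ge n\delta^2/16$.
\end{lem}
\begin{proof}
By the Varshamov--Gilbert bound, at least $e^{n/8}$ vertices of the cube are at mutual Hamming distance at least $n/4$. This gives the first claim. For the second, take inputs from $Q$ and labels in $\{-1,1\}$. The sample distributions of neighboring vertices have Kullback--Leibler divergence at most $\frac43N\delta^2$, hence total variation distance at most $1/2$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, for some vertex an estimator misidentifies at least $n/4$ coordinates in expectation. Each of them contributes at least $\delta^2/4$ to the squared error.
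\end{proof}

\end{document}
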